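# From Stochastic Costs to Adaptive Adversaries: A Black-Box Reduction for Bandit Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any algorithm for stochastic linear bandits can be converted, in polynomial time, into an algorithm for the same decision set whose regret bound holds *with high probability* against an *adaptive* adversary. In dimension $n$, expected regret $R_0\ge\sqrt T$ becomes $(n\ln(T/\delta))^{O(\log(1/\epsilon))}T^{\epsilon}R_0$ with probability $1-\delta$. The conversion only simulates the given algorithm, and needs no spanner, optimization oracle or description of the decision set. Hence the two problems have the same polynomial-time regret exponent, down to $1/2$. We also show that the power $\log(1/\epsilon)$ of the dimension is necessary for black-box conversions, up to a constant factor.

## 1 Introduction

In bandit online linear optimization, a player repeatedly picks $x_t$ from a decision set $D\subset\mathbb R^n$ while an adversary picks a cost vector $L_t$. The player learns only its own cost, and tries to control the regret
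$$R=\sum_{t=1}^T L_t^\dagger x_t-\min_{x\in D}\sum_{t=1}^T L_t^\dagger x .$$
In the easiest version, the *stochastic* problem, $L_t$ is constant, the feedback is noisy, and regret is measured in expectation. In the hardest, the adversary adapts to the player and the bound must hold with high probability.

Without limits on computation, both versions admit regret $\mathrm{poly}(n)\sqrt T$, up to logarithms. Dani et al. proved this for stochastic costs [10] and oblivious adversaries [9]. Bartlett et al. [4] proved it for adaptive adversaries with high probability, and asked whether an efficient algorithm could do the same.

The answer is yes when the convex hull of $D$ is tractable. Lee et al. [17] obtained such a bound by building on Abernethy et al. [3], and Zimmert and Lattimore [23] improved it. Maiti et al. [18] gave a nearly optimal algorithm for paths in acyclic graphs. However, a tractable hull allows one to minimize *every* linear function over $D$. Many offline problems are easy only for the costs that actually occur. Cheapest simple paths and cycles, for example, are easy to find for nonnegative costs and NP-hard to find otherwise. Optimization over nonnegative costs suffices with full information [16]. With bandit feedback, the known general methods give regret of order $T^{2/3}$ and need a barycentric spanner as input [15, 13, 14].

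We consider all decision sets at once. Our main theorem says that an efficient high-probability algorithm exists whenever an efficient stochastic algorithm does, with the same exponent of $T$ up to an arbitrary $\epsilon$. Our second theorem shows that this $\epsilon$ cannot be removed by a black-box conversion, and determines its price in the dimension.

The closest earlier result is that of Foster et al. [12], who bound adversarial regret through the stochastic complexity [11] of the convex hull of the model class. Their result is statistical: the algorithm knows the class and solves a minimax problem over all decisions. We know of no earlier reduction that preserves both polynomial running time and the regret exponent.

The key tool is Lemma 4. It says that a stochastic algorithm, run on estimated costs, must reveal either a good decision or a decision whose cost we have estimated badly.

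## 2 Preliminaries

Let $D\subseteq[-1,1]^n$ be compact. Let the *cost set* $W$ be a convex subset of the unit $\ell_1$ ball with $0\in W$. In round $t$ the adversary chooses $L_t\in W$ as a function of the entire past. The player draws $x_t\in D$ and observes $\ell_t\in[-1,1]$, whose mean, given the past and the player's draw, is $L_t^\dagger x_t$. This includes the exact feedback of [4].

In the stochastic problem, $L_t=\theta$ for all $t$ and $\ell_t\in\{-1,1\}$. We call $\mathcal B$ an *$R_0$-algorithm* if it plays only points of $D$ and has expected regret at most $R_0$ over $T$ rounds for every $\theta\in W$. We assume $C:=R_0/\sqrt T\ge1$.

A *black-box player* is told $n,T,R_0,\delta$, and may run $\mathcal B$ on feedback of its own choosing. It has no other access to $D$ or $W$. Real arithmetic and sampling from explicit one-dimensional distributions have unit cost.

We identify an affine function with its coefficient vector in $\mathbb R^{n+1}$. When applying such functions, or forming linear combinations and outer products of decisions, we identify $x$ with $(x,1)$.

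## 3 Algorithm and Main Results

The algorithm repeatedly probes a short list of decisions, and uses $\mathcal B$ to look for decisions that the list does not explain. Once the player is far ahead of a decision, it can afford more regret against that decision and probes it less often. The difficulty is that a newly discovered decision may be invisible in the old data, so the lead over it is unknown. We therefore keep $k$ lists, probed at very different rates. A discovery at one level discards the leads recorded at that level and deeper ones.

**Parameters.** For a large absolute constant $c$, put
$$m=\lceil cn\ln^2(T/\delta)\rceil,\qquad P=m^{3k+5},\qquad \rho_j=m^{-2}T^{-2^{-j}},\qquad G_j=P^6R_0/\rho_j,$$
$$\Delta=m^3G_k/P^3,\qquad \Lambda=3mP^3\Delta,\qquad H=\Delta T/(8R_0),\qquad \eta=m/(CP^6).$$

**Stages, blocks and steps.** At each level $j\in\{1,\dots,k\}$, time is divided into *stages*, and stages into *blocks*. Level $j$ has a list $X_j\subseteq D$ that is fixed during each of its blocks. Beginning a level-$j$ stage empties $X_j$ and begins a level-$j$ block. For $j<k$, beginning a level-$j$ block begins a level-$(j+1)$ stage. Level-$k$ blocks are called *inner blocks*, and are further divided into *steps*.

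**Probes.** Each $x\in X_j$ has a *scale* $s_j(x)\ge1$, defined below. With probability $p_j(x)=\rho_j/s_j(x)$, a round is the *probe* $(j,x)$, in which $x$ is played. With the remaining probability $\gamma_t\ge1/2$, the round is *ordinary*. Define the excess costs
$$a_t(x)=L_t^\dagger x-\bar\ell_t,\qquad \bar\ell_t=\ell_t\,\mathbf I\{\text{ordinary}\}/\gamma_t,\qquad A_I=\sum_{t\in I}a_t .$$
Note that $\|a_t\|_1\le 3$ and that the player knows the constant term of $a_t$. For $x\in X_j$ let
$$\hat a^j_t(x)=\ell_t\,\mathbf I\{\text{probe }(j,x)\}/p_j(x)-\bar\ell_t .$$
Let $\hat A^j_I(x)$ be $\sum_{t\in I}\hat a_t^j(x)$, truncated to $[-3T,3T]$.

**Allowances and covering.** Each level-$j$ stage has an affine function $g_j$, its *allowance*, which measures how much regret we can afford against each decision:
$$g_1=1,\qquad g_{j+1}=2g_j+A_U/G_{j+1}.$$
Here $U$ is the part of the current level-$j$ block that precedes the current level-$(j+1)$ stage.

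The player estimates allowances level by level, starting from $\hat g_1=1$. Given $\hat g_j(y)$, let $s_j(y)$ be the least power of two that is at least $\hat g_j(y)$. Put $V=T^{-2}\mathrm{Id}+\sum_x xx^\dagger$, summing over those $x\in X_j$ with $s_j(x)=s_j(y)$. We say that $y$ is *covered at level $j$* if $y^\dagger V^{-1}y\le1$. In that case, summing over the same $x$, set
$$\tilde A^j_I(y)=\sum_x (x^\dagger V^{-1}y)\,\hat A^j_I(x),\qquad \hat g_{j+1}(y)=\max\{1,\ 2\hat g_j(y)+\tilde A^j_U(y)/G_{j+1}\}.$$
A decision is *covered* if it is covered at every level.

**Algorithm 3.1: SEARCH**

1. Let $I_1,\dots,I_i$ be the steps of the current inner block, the last possibly unfinished. Draw $w_1,\dots,w_i$ independently with density $\sin^2(\pi w/2)$ on $[0,2]$. Put $F=\sum_l w_lA_{I_l}$ and $\hat F=\sum_l w_l\tilde A^k_{I_l}$.
2. For $\lambda=\Lambda,\Lambda-\Delta,\dots,\Delta$, put $h=F+(\lambda+2\Delta)g_k$ and $\hat h=\hat F+(\lambda+2\Delta)\hat g_k$. Let $h_0$ be the constant term of $h$, which is known. Run $\mathcal B$ independently $m$ times. Whenever it proposes $y$:
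   - if $y$ is not covered, stop and *report* $y$;
   - otherwise, if $\hat F(y)\le-\lambda\hat g_k(y)$, stop and *return* a mass $(1-\eta)/\hat g_k(y)$ at $y$;
   - otherwise, give it $\pm1$ feedback with mean $(\hat h(y)-h_0)/H$, truncated to $[-1,1]$.
3. Return the zero measure.

**Algorithm 3.2: CONVERT**

Begin a level-1 stage. Every inner block starts with $\mu=0$ and $q\equiv0$. In round $t$:

1. Let $\nu_t$ be the measure $\mu$ plus a mass $q(x)/s_k(x)$ at each $x\in X_k$. If the round is ordinary, draw $x_t$ in proportion to $\nu_t$. If $\nu_t=0$, use instead a fixed decision obtained from $\mathcal B$.
2. For $x\in X_k$, subtract $(\rho_k/\sqrt T)\,\hat a_t^k(x)/s_k(x)$ from $q(x)$ and truncate to $[0,1]$.
3. If $\hat A^j_I(x)\ge mG_js_j(x)$ for some $j$ and $x\in X_j$, where $I$ is the current level-$j$ block, begin a new stage at the least such level.
4. Otherwise, call SEARCH independently $T^3$ times. If any call reports a decision, take one such $y$ and the first level $j$ that does not cover it. Add $y$ to $X_j$ and begin a new level-$j$ block.
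5. If the inner block continues and $|\hat A^k_I(x)|\ge P\Delta s_k(x)$ for some $x\in X_k$, where $I$ is the current step, begin a new step. Set $\mu$ to the average of the $T^3$ measures just returned.

The algorithm gives up, and plays arbitrarily, if a list reaches $m$ points or an inner block exceeds $P^2$ steps.

Several ingredients come from earlier work. Restarting on an uncovered point is used in local planning [22]. Following the leader on randomly reweighted past costs appears in [20], and for linear bandits in Wei [21]. Step 1 combines the conic reduction of [2] with the addition of iterates from [8]. Doubly exponential schedules are familiar from [6].

**Theorem 1** *Let $T\ge4$, $\delta\le1/2$ and $1\le k\le\log_2\log_2T$. Given any $R_0$-algorithm, CONVERT is a black-box player that uses at most $T^5$ runs of it and $\mathrm{poly}(n,T)$ further operations. Against any adaptive adversary, with probability at least $1-\delta$,*
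$$R\le m^{21k+35}\;T^{2^{-k}}\;R_0 .$$

The largest $k$ gives $R\le(n\ln(T/\delta))^{O(\log\log T)}R_0$. Taking the smaller of this $k$ and $\lceil\log_2(1/\epsilon)\rceil$, for $\epsilon\le1/2$, gives the bound in the abstract. Since the stochastic problem is a special case of the adversarial one, we obtain an equivalence.

**Corollary 2** *For any family of pairs $(D,W)$ and any $\beta\ge1/2$, the following are equivalent.*

1. *For every $\epsilon>0$, some polynomial-time algorithm has expected regret $\mathrm{poly}(n)T^{\beta+\epsilon}$ in the stochastic problem.*
2. *For every $\epsilon>0$, some polynomial-time algorithm has regret $\mathrm{poly}(n,\ln(1/\delta))T^{\beta+\epsilon}$ with probability $1-\delta$ against every adaptive adversary.*

The factor $n^{O(k)}$ is necessary.

**Theorem 3** *Fix $k\ge2$. For infinitely many $n$ there is a horizon $T\le n^{4^k}$ with the following property, where $R_0=n^2\sqrt T$. For every black-box player using at most $2^{n^{1/3}}$ runs, there are $D$, $W$, an $R_0$-algorithm and a fixed cost sequence on which, with probability at least $1/4$, the player either plays outside $D$ or has*
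$$R\ge n^{k/6-3}R_0 .$$

Take $k=\lfloor\log_4(1/\epsilon)\rfloor$, so that $T^\epsilon\le n$. It follows that every efficient black-box conversion with regret $n^aT^\epsilon R_0$ has $a=\Omega(\log(1/\epsilon))$ as $\epsilon\to0$.

## 4 Search by Simulation

The next lemma turns the change of measure used in bandit lower bounds, for instance in [11], into a search procedure. The simulated means need not be linear or come from $W$.

**Lemma 4** *Let $\theta\in W/2$, $S\subseteq D$, $g:S\to[1,\infty)$ and $f:S\to[-1,1]$. Suppose that every $y\in S$ satisfies*
$$\theta^\dagger y-\min_{x\in D}\theta^\dagger x\ge\frac{8R_0}{T}\,g(y),\qquad |f(y)-\theta^\dagger y|\le\frac14\sqrt{\frac{g(y)}{T}} .$$
*Run an $R_0$-algorithm, answering each $y\in S$ with feedback of mean $f(y)$. With probability at least $1/2$, it proposes a point outside $S$.*

**Proof:** Stop the run when it proposes a point outside $S$, or a point that would raise the sum of $g$ over its proposals above $T/2$.

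First let the feedback have mean $\theta^\dagger y$. By Markov's inequality, a complete run has regret at most $4R_0$ with probability at least $3/4$. In that event the sum of $g$ over all its proposals in $S$ is at most $T/2$. As there are $T$ proposals and $g\ge1$, the stopped run ends at a point outside $S$.

Before stopping, the squared differences between the two feedback means sum to at most $1/32$. By Lemma 15, changing the means to $f$ changes the probability of this outcome by less than $1/4$. ■

## 5 Analysis

We now prove Theorem 1, whose bound equals $P^7T^{2^{-k}}R_0$. If $P^7R_0\ge2T$, any fixed decision meets it. We may therefore assume $P^7<2\sqrt T$. This gives $n\le m\le T$ and the stated running time. Also $2^k\le m$.

Put $E_j=\sqrt T/\rho_{j+1}$. The parameters satisfy
$$E_j=\frac{G_{j+1}}{CP^6}\le\frac{G_j}{P^6},\qquad E_k\le\frac{\sqrt T}{\rho_k}\le\frac{\Delta}{CP^3},\qquad \Delta\ge P^3R_0. \tag{1}$$
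We use the standard elliptical potential lemma [10, 1].

**Lemma 5** *Let $v_1,\dots,v_N\in\mathbb R^{n+1}$, with $N\le T+1$, have entries bounded by $3T^2$. Put $V_i=T^{-2}\mathrm{Id}+\sum_{l<i}v_lv_l^\dagger$ and $\sigma_i^2=v_i^\dagger V_i^{-1}v_i$. Then $\sum_i\min\{1,\sigma_i^2\}=O(n\ln T)$. Moreover, with $c_l=v_l^\dagger V_i^{-1}v_i$,*
$$v_i=\sum_{l<i}c_lv_l+e,\qquad \sum_lc_l^2+T^2\|e\|_2^2=\sigma_i^2 .$$

**Proof:** We have $\min\{1,\sigma_i^2\}\le\log_2(1+\sigma_i^2)=\log_2(\det V_{i+1}/\det V_i)$. Sum over $i$ and apply Hadamard's inequality. For the second claim take $e=T^{-2}V_i^{-1}v_i$. ■

### 5.1 High Confidence Bounds

For a call of SEARCH, let $Y\in[-1,1]^{n+1}$ be the returned mass times $(y,1)$. Let $Y=0$ if the call reports a decision or returns the zero measure. Write $q_t$ for the value of $q$ used in $\nu_t$.

**Lemma 6** *With probability at least $1-\delta$, the following hold as long as the algorithm has not given up.*

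1. *For every interval $I$ in a level-$j$ block and $x\in X_j$,*
$$|\hat A^j_I(x)-A_I(x)|\le E_j\sqrt{s_j(x)}/(4\sqrt m).$$
2. *For every interval $I$ in an inner block and $x\in X_k$,*
$$\sum_{t\in I}q_t(x)\frac{a_t(x)}{s_k(x)}\le\min\Big\{0,\frac{A_I(x)}{s_k(x)}\Big\}+\frac\Delta m .$$
3. *For every interval $I$, $\ \sum_{t\in I}\int a_t\,d\nu_t\ge-\Delta$.*
4. *$\sum_ta_t(x_t)\le\sum_t\sum_j\sum_{x\in X_j}p_j(x)a_t(x)+\Delta$.*
5. *In each batch of $T^3$ calls, the average of $Y$ is within $1/T$ of its expectation in every coordinate. If no call reports a decision, then a single call does so with probability at most $1/T$.*

**Proof:** We take a union bound over endpoints, levels and list positions, stopping the martingales in (1) and (2) when their block ends. There are $\mathrm{poly}(T)$ events.

For item 1, write $p=p_j(x)$. The increments $\hat a_t^j(x)-a_t(x)$ have mean zero, size at most $2/p$ and variance at most $1/p$. If $pT\ge1$, Lemma 14 bounds the error by $O(\ln(T/\delta)\sqrt{T/p})$. If $pT<1$, truncation bounds it by $6T\le6\sqrt{T/p}$. Finally, $\sqrt{T/p}=E_j\sqrt{s_j(x)}/m$.

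For item 2, $q_t(x)$ follows online gradient descent with step size $\rho_k/\sqrt T$ and gradients bounded by $3/\rho_k$. Its regret on any interval is at most $5\sqrt T/\rho_k$ [24]. Replacing $\hat a_t^k$ by $a_t$, for the comparators $0$ and $1$, costs $O(\ln(T/\delta)\sqrt T/\rho_k)$. Now use (1).

Items 3 and 4 concern martingales with increments $O(m)$, because the conditional mean of $\bar\ell_t$ is the expected cost of an ordinary round. Item 5 follows from Hoeffding's inequality, the bound $(1-1/T)^{T^3}\le e^{-T^2}$, and $T\ge m$. ■

From now on we work on this event. We prove by induction on time that
$$1=g_1\le\dots\le g_k\text{ on }D,\qquad |X_j|<m\text{ for all }j,\qquad \text{each inner block has at most }P^2\text{ steps}. \tag{2}$$
Lemmas 7–10 assume that (2) has held so far. Lemmas 9 and 10 show that the next update preserves it.

**Lemma 7** *If $y$ is covered at all levels before $j$, then*
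$$|\hat g_j(y)-g_j(y)|\le\eta\sqrt{g_j(y)},\qquad 0.9\,g_j(y)\le s_j(y)\le3g_j(y).$$
*If $y$ is also covered at level $j$, then $|\tilde A^j_I(y)-A_I(y)|\le E_j\sqrt{g_j(y)}$ for every interval $I$ in the current level-$j$ block. If $y$ is covered and $I$ is a step of the current inner block, then $|A_I(y)|\le mP\Delta\,g_k(y)$.*

**Proof:** We use induction on $j$, proving the first bound with $2^j/(CP^6)-1/(CP^6)\le\eta$ in place of $\eta$. The bounds on $s_j$ follow from it.

If $y$ is covered at level $j$, Lemma 5 gives $y=\sum c_xx+e$. Here the $x$ are listed points of the same scale as $y$, $\sum|c_x|\le\sqrt m$, and $|A_I(e)|\le3$. By Lemma 6(1), the error of $\tilde A_I^j(y)$ is at most $E_j\sqrt{s_j(y)}/4+3\le E_j\sqrt{g_j(y)}$. By (1), the error of $\hat g_{j+1}(y)$ is then at most twice that of $\hat g_j(y)$, plus $\sqrt{g_j(y)}/(CP^6)$. Since $g_j\le g_{j+1}$, this completes the induction.

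The test ending a step did not fire before its last round. Hence $|A_I(x)|\le2P\Delta s_k(x)$ for $x\in X_k$, and the representation of $y$ gives the last claim. ■

### 5.2 Potential Function Analysis

Fix an inner block and write $g=g_k$. Let $\mathcal Y$ be the convex hull of $0$ and the points $(u,1)/g(u)$ for $u\in D$. Our potential is the concave function
$$\phi(F)=\min_{Z\in\mathcal Y}F(Z)=\min\Big\{0,\ \min_{u\in D}\frac{F(u)}{g(u)}\Big\}.$$
By Lemma 7, every possible output of SEARCH satisfies
$$Y\in\mathcal Y,\qquad |A_I(Y)|\le mP\Delta\quad\text{for each step $I$ of the block}. \tag{3}$$

**Lemma 8** *Consider a round after which the inner block continues. A fresh call of SEARCH in that round satisfies $\mathbb E[F(Y)-\phi(F)]\le5\Delta$.*

**Proof:** Fix the weights. For covered $y$, Lemma 7 and (1) give
$$|\hat F(y)-F(y)|+2\Lambda|\hat g_k(y)-g(y)|\le(2P^2E_k+2\Lambda\eta)\sqrt{g(y)}\le\frac{\Delta\sqrt{g(y)}}{mC}. \tag{4}$$

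Suppose that $\lambda\le-\phi(F)-2\Delta$, so that $\min_Dh\le0$. The linear part of $F$ lies in $2TW$, and that of $g$ lies in $(mT/G_k)W$. Since $\lambda+2\Delta\le2\Lambda=6m^4G_k$, the linear part of $h$ lies in $7m^5TW$. It therefore equals $H\theta$ for some $\theta\in W/2$.

Let $S$ be the set of covered $y$ with $\hat F(y)>-\lambda\hat g_k(y)$. On $S$ we have $\hat h>2\Delta\hat g_k$, and so $h\ge\Delta g$. Thus $y\in S$ is suboptimal for $\theta$ by at least $\Delta g(y)/H=8R_0g(y)/T$. By (4), the simulated mean is within $(8/m)\sqrt{g(y)/T}$ of $\theta^\dagger y$. Lemma 4 now shows that, except with probability $2^{-m}$, SEARCH stops at this $\lambda$ or earlier.

If SEARCH returns a point at some $\lambda$, then (4) gives $F(Y)\le-\lambda+\Delta\le0$. By (3), $F(Y)\ge-2\Lambda/3$, so this cannot happen at $\lambda=\Lambda$.

If $\phi(F)>-3\Delta$, every output therefore has $F(Y)\le\phi(F)+3\Delta$. Otherwise, let $\lambda^*$ be the largest grid value not exceeding $-\phi(F)-2\Delta$. Except with probability $2^{-m}$, the call reports a decision or returns at some $\lambda\in[\lambda^*,\Lambda)$. In the latter case $\lambda^*>-\phi(F)-3\Delta$, and so $F(Y)\le\phi(F)+4\Delta$.

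Reports have probability at most $1/T$, and $F(Y)-\phi(F)\le12T$ always. The lemma follows. ■

Put $\Gamma=m^2P^2\Delta=G_k/m^{3k}$. The next lemma shows that the errors of SEARCH cannot accumulate: the weights $q$ profit from every oscillation of the costs, and this limits the number of steps.

**Lemma 9** *Every initial segment $I$ of an inner block satisfies $A_I\ge-\Gamma g$ on $D$. The block has fewer than $P^2$ steps.*

**Proof:** First suppose that the block continues after $I$. Let $I_1,\dots,I_i$ be the steps in $I$, and put
$$d_l=A_{I_l},\qquad F_l=\sum_{l'\le l}w_{l'}d_{l'},\qquad \Phi_l=\mathbb E\,\phi(F_l).$$
Expectations here are over fresh weights and simulations, with the history held fixed. Apply Lemma 5 to $d_1,\dots,d_i$.

Fix $l$. Let $(F_l,Y)$ come from a call at the end of $I_l$. Let $(F',Y')$ come from a call at the end of $I_{l-1}$, with weights $w'$; for $l=1$ take $F'=Y'=0$. Put
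$$\xi=w_ld_l(Y')-\phi(F_l)+\phi(F_{l-1}).$$
Since $\phi(F_{l-1})\le F_l(Y)-w_ld_l(Y)$, the bound (3) gives
$$\xi\le4mP\Delta+F_l(Y)-\phi(F_l). \tag{5}$$

If $\sigma_l\le1$, write $d_l=\sum_{l'<l}c_{l'}d_{l'}+e$ as in Lemma 5. Given $w_l$, Lemma 16 lets us couple the calls so that $w'_{l'}=w_{l'}+w_lc_{l'}$ for all $l'<l$, except with probability $\pi\sigma_l$. The conditional law of $w'$ is unchanged, so $Y'$ is independent of $w_l$. When the coupling succeeds, $F'=F_l-w_le$. Using $\phi(F_{l-1})\le F_{l-1}(Y')$ and $|e(Z)|\le1$ on $\mathcal Y$, we then get
$$\xi\le F_l(Y')-\phi(F_l)\le F'(Y')-\phi(F')+4. \tag{6}$$
If $\sigma_l>1$, take the calls independent and use only (5).

The weights have mean $1$. Thus (5), (6), Lemma 8 and Lemma 6(5) show that the measure $\mu_l$ used in step $l$ satisfies
$$\int d_l\,d\mu_l\le\Phi_l-\Phi_{l-1}+11\Delta+4mP\Delta\min\{1,\pi\sigma_l\}.$$
By Cauchy–Schwarz and Lemma 5, $\sum_l\min\{1,\sigma_l\}\le P\sqrt m$. By Jensen's inequality, $\Phi_i\le\phi(A_I)$. Hence
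$$\sum_l\int d_l\,d\mu_l\le\phi(A_I)+\Gamma/4 .$$
Add Lemma 6(2) for each step and each $x\in X_k$, and compare with Lemma 6(3). This gives
$$-\phi(A_I)+\sum_l\sum_{x\in X_k}\frac{\max\{0,-d_l(x)\}}{s_k(x)}\le\frac\Gamma2 . \tag{7}$$
Both terms on the left are nonnegative, so $A_I\ge-\Gamma g/2$. The last round of the block lowers $A_I$ by at most $3$, which proves the first claim.

Each finished step has $|d_l(x)|\ge P\Delta s_k(x)/2$ for some $x\in X_k$. Since the stage has not ended, $A_I(x)\le2mG_ks_k(x)$ for all $x\in X_k$. By (7),
$$\sum_l\sum_{x\in X_k}\frac{|d_l(x)|}{s_k(x)}\le\sum_{x\in X_k}\frac{A_I(x)}{s_k(x)}+\Gamma\le3m^2G_k=\frac{3P^3\Delta}{m}.$$
So at most $6P^2/m$ steps have finished. ■

### 5.3 Counting the Restarts

Put $\Gamma_j=m^{3(k-j)+1}\Gamma$, and note that $\Gamma_j\le G_k/(2m)\le G_j/(2m)$.

**Lemma 10** *Every list has fewer than $m$ points. For $j<k$, every level-$j$ block contains at most $m$ level-$(j+1)$ stages, each with $g_{j+1}\ge g_j$ on $D$. Every initial segment $I$ of a level-$j$ stage satisfies $A_I\ge-\Gamma_jg_j$ on $D$.*

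**Proof:** The definition of the allowances gives $\|g_j\|_1\le3T^2$, so only $O(\ln T)$ scales occur. A newly listed point has $\sigma>1$ with respect to the earlier points of its scale. By Lemma 5, $|X_j|=O(n\ln^2T)<m$. A stage therefore has at most $m$ blocks, and Lemma 9 gives the last claim for $j=k$.

Now let $j<k$, and assume the last claim for $j+1$. Let $z_0=2g_j,z_1,\dots$ be the successive values of $g_{j+1}$ in one level-$j$ block. On $D$ we have
$$z_i\ge(1-\Gamma_{j+1}/G_{j+1})z_{i-1}\ge(1-1/(2m))z_{i-1}. \tag{8}$$
Thus $z_l\le2z_i$ whenever $l\le i\le m$, and in particular $z_i\ge g_j$.

Suppose that stage $i\le m$ is ended by the test at $x\in X_{j+1}$. By Lemmas 6 and 7, the excess cost of $x$ in the last block of that stage is at least $0.9(m-1)G_{j+1}z_{i-1}(x)$. In the earlier part of the stage it is at least $-\Gamma_{j+1}z_{i-1}(x)$. Hence $z_i(x)\ge(m/2)z_{i-1}(x)$.

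With $V=T^{-2}\mathrm{Id}+\sum_{l<i}z_lz_l^\dagger$, we have $x^\dagger Vx\le5m\,z_{i-1}(x)^2$. By Cauchy–Schwarz,
$$z_i^\dagger V^{-1}z_i\ge\frac{z_i(x)^2}{x^\dagger Vx}\ge\frac m{20}>1 .$$
By Lemma 5, this happens fewer than $m$ times.

Finally, let $I$ be an initial segment of the block. The first inequality in (8) also holds partway through a stage, so
$$z_0+A_I/G_{j+1}\ge(1-m\Gamma_{j+1}/G_{j+1})z_0 .$$
That is, $A_I\ge-2m\Gamma_{j+1}g_j$. Summing over at most $m$ blocks proves the last claim for $j$. ■

This establishes (2), so the algorithm never gives up. There is only one level-1 stage, because $mG_1>3T$. Lemma 10 therefore gives $A_{[1,T]}(u)\ge-G_k$ for every $u\in D$.

It remains to pay for the probes. There are at most $m^{2k}$ blocks in total. In a level-$j$ block $I$, the test ending a stage did not fire before the last round. So each $x\in X_j$ has
$$p_j(x)A_I(x)\le2m\rho_jG_j=2mP^6R_0 .$$
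By Lemma 6(4),
$$R=\sum_ta_t(x_t)-\min_{u\in D}A_{[1,T]}(u)\le2m^{2k+2}P^6R_0+\Delta+G_k\le P^7T^{2^{-k}}R_0 .$$
This proves Theorem 1. ■

## 6 The Lower Bound

We hide a decision of zero cost behind a secret key. The costs always contain the key, but the decisions that can read it cheaply are unlocked only after it has moved elsewhere. A stationary mixture displays the unlocking information and the key at the same time. Delayed release of secrets was used for a related purpose by Blum [5].

### 6.1 The Construction

Fix $k\ge2$ and let $r$ be large in terms of $k$. Put
$$T=r^{(k+5)2^k},\qquad \gamma=r^{-3-k/2}T^{-1/2},\qquad \epsilon_j=\gamma T^{2^{-j}} .$$
Then $\epsilon_j^2=\gamma\epsilon_{j-1}$, $\epsilon_j\le\epsilon_{j-1}/r^2$ and $\epsilon_k/r^2=\sqrt{r^k/T}$.

Divide time into equal *phases*, indexed by $p\in[r]^k$ in lexicographic order. A *node* is a nonempty prefix $v=(v_1,\dots,v_j)$, and its *slot* is $(j,v_j)$. A node is *finished* once all phases extending it are over. Choose a key $\kappa_v\in\{0,1\}^r$ for each node, a master key $\kappa_*\in\{0,1\}^r$, and a bit $b_p$ for each phase.

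There are two *base* coordinates and $r$ *name* coordinates. Each slot has one *toll* coordinate, a *board* of $2r$ coordinates, and a *vault* of $2r$ coordinates. Thus $n=2+r+kr+4kr^2$. Board and vault coordinates are indexed by $[r]\times\{0,1\}$. To *write* $\kappa$ in a board or vault of slot $(j,i)$ is to put cost $\epsilon_j$ on each coordinate $(l,\kappa(l))$.

The cost vector $\theta_p$ of phase $p$ puts cost $\epsilon_k/(4r^2)$ on base $b_p$. For each $j$, it also:

- puts cost $\epsilon_j/r^2$ on toll $(j,p_j)$;
- writes $\kappa_*$ in vault $(j,p_j)$;
- writes the key of node $(p_1,\dots,p_{j-1},i)$ on board $(j,i)$, for every $i<p_j$.

All other costs are zero. Every entry is at most $\epsilon_1\le1/n$. Let $W$ be the convex hull of $0$ and the $\theta_p$.

The set $D\subseteq\{0,1\}^n$ consists of three kinds of decisions.

- A *public* decision uses one base and at most one board coordinate.
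- A *reader* for node $v=(v_1,\dots,v_j)$ uses one base, one coordinate of vault $(j,v_j)$, and all tolls $(l,i)$ with $l<j$ and $i\ne v_l$. Its name coordinates equal $\kappa_v$.
- The *free* decision has name $\kappa_*$ and no other nonzero coordinates.

The free decision costs zero, so regret equals total cost.

**The algorithm $\mathcal B$.** Let $B=12\sqrt{T\ln T}$ and $N=\lfloor T/n\rfloor$. To *measure* a decision, play it until its feedback sums to at least $B$ or it has been played $N$ times. The measurement is $B$ divided by the number of plays. To *decode* a board or vault, measure its $2r$ decisions and take bit $l$ to be the $\sigma$ for which $(l,\sigma)$ has the larger measurement.

The algorithm measures both bases and from then on uses the one with the smaller measurement. It decodes every board. If the result is the key of a node in that slot, it decodes the vault using the readers of the first such node. If some vault decodes to $\kappa_*$, it spends the remaining rounds on the free decision. Otherwise it spends them on its chosen base.

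**Lemma 11** *If the keys are distinct, $\mathcal B$ is an $n^2\sqrt T$-algorithm.*

**Proof:** There are at most $n$ measurements. Except with probability $1/T$, every partial sum in every measurement is within $B/4$ of its mean. Then each measurement costs at most $2B$. For a decision of cost $z$, its value is within a factor $2$ of $\max\{z,z_0\}$, where $z_0=B/N$.

Write $\theta\in W$ as a mixture of the $\theta_p$ with total mass at most $1$. Build $p^*$ by starting from the empty prefix and always moving to the child of largest mass. Let $\alpha_j$ be the mass of the phases that first differ from $p^*$ in position $j$. Let $j$ maximize $\epsilon_j\alpha_j$, and call the maximum $\omega$.

One base costs at most $(\epsilon_k/r^2)\sum_l\alpha_l\le k\omega/r^2$. The chosen base therefore costs at most $4\max\{k\omega/r^2,z_0\}$. If $\omega\le r^2z_0$, the remaining rounds cost $O(knB)$.

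Suppose instead that $\omega>r^2z_0$. The two heaviest children of $(p_1^*,\dots,p^*_{j-1})$ each have mass at least $\alpha_j/r$. Let $v$ be the earlier one. The later child writes $\kappa_v$ on the board in the slot of $v$, and $v$ writes $\kappa_*$ in the vault of that slot. Each decision representing a correct bit thus costs at least $\omega/r$.

An incorrect board coordinate costs at most $\epsilon_j\sum_{l<j}\alpha_l\le k\omega/r^2$, and an incorrect vault coordinate costs zero. The tolls of a reader for $v$ cost at most
$$\sum_{l<j}\frac{\epsilon_l}{r^2}\sum_{l'\le l}\alpha_{l'}\le\frac{k^2\omega}{r^2}.$$
So incorrect bits have measurements $O(k^2\omega/r^2)$, while correct bits have measurements at least $\omega/(2r)$. Both strings are decoded correctly, and the remaining rounds are free.

The expected regret is $O(knB)\le n^2\sqrt T$. ■

### 6.2 The Regret of a Black-Box Player

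**Lemma 12** *Choose all keys and bits independently and uniformly, and let $\bar R=\sqrt{r^kT}/32$. With probability at least $2/7-o(1)$, a player using at most $2^{r/2}$ runs of $\mathcal B$ plays outside $D$ or has regret at least $\bar R$.*

**Proof:** Give the player each $\kappa_v$ as soon as $v$ finishes. Call the public decisions and the readers of finished nodes *permitted*. Make the player quit, and play a fixed base thereafter, when it is about to play a vector that is not permitted or to raise its total toll above $\bar R$.

A *guess* is a string decoded in a run of $\mathcal B$, or the name of the vector on which the player quits. It is *lucky* if it equals $\kappa_*$ or the key of an unfinished node. A round of phase $p$ is *bad* if base $b_p$ is used. It suffices to bound from below the probability that no guess is lucky and at least $T/8$ rounds are bad. In that event the original player leaves $D$, pays tolls above $\bar R$, or pays at least $\bar R$ for its bases.

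We change the experiment twice. First, make every comparison in $\mathcal B$ with $\kappa_*$ or an unfinished key fail. This changes nothing until a guess is lucky.

Second, remove the vault costs from the feedback. A permitted reader for $v=(v_1,\dots,v_j)$ has nonzero vault cost only if $p_j=v_j$. Since $v$ is finished, we then have $p_l\ne v_l$ for some $l<j$, and the reader pays a toll of at least $\epsilon_{j-1}/r^2$. Its squared vault cost $\gamma\epsilon_{j-1}$ is thus at most $\gamma r^2$ times its toll. These squares sum to at most $\gamma r^2\bar R=1/(32r)$. By Lemma 15, this change affects probabilities by $o(1)$.

Now the player's view is independent of $\kappa_*$ and the unfinished keys. A lucky guess has probability at most $(n2^{r/2}+1)\cdot2r^k\cdot2^{-r}=o(1)$.

Flipping $b_p$ changes $T/r^k$ feedback means, each by $\frac14\sqrt{r^k/T}$. By Lemma 15, it changes the law of the view by at most $1/4$ in total variation. Each round is therefore bad with probability at least $3/8$. It follows that at least $T/8$ rounds are bad with probability at least $2/7$. ■

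The keys are distinct with probability $1-o(1)$, so some fixed choice with distinct keys defeats the player with probability at least $1/4$. For large $r$ we have $2n^{1/3}\le r\le n^{1/2}$. Hence $T\le n^{4^k}$ and $\bar R\ge n^{k/6-3}R_0$, which proves Theorem 3. ■

## 7 An Example: Cheapest Cycles

Let $D$ be the set of simple cycles of a directed graph with $n$ edges, and let $W=\{\theta\ge0:\|\theta\|_1\le1\}$. Optimizing over the hull of $D$ includes the Hamiltonian cycle problem, so the methods of [3, 17, 23] are not efficient here unless P = NP.

**Corollary 13** *For every $\epsilon>0$, a polynomial-time algorithm for this problem has regret $\mathrm{poly}(n,\ln(1/\delta))T^{1/2+\epsilon}$ with probability $1-\delta$ against every adaptive adversary.*

**Proof:** By Theorem 1, it suffices to give a stochastic algorithm. Let there be $N\le2n$ vertices. Given $\hat\theta\ge0$, fix shortest paths $Q_{ab}$ wherever they exist. Any cycle $Z$ through a vertex $v$ satisfies
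$$Z=\sum_{(a,b)\in Z}\big(Q_{va}+(a,b)+Q_{bv}\big)-\sum_{a\in Z}\big(Q_{va}+Q_{av}\big).$$
Each term is a closed walk of $\hat\theta$-cost at most $\hat\theta^\dagger Z$. Split all closed walks of these two forms into simple cycles. This gives a list of polynomial size. Every $Z$ is a signed sum of at most $4N^2$ listed cycles, none costlier than $Z$ under $\hat\theta$.

Proceed in phases with $\alpha=8,4,2,\dots$, starting from $\hat\theta=0$. Let $w(Z)$ be $\alpha$ plus the suboptimality of $Z$ under $\theta$, and define $\hat w(Z)$ likewise under $\hat\theta$. We maintain $|(\hat\theta-\theta)^\dagger Z|\le w(Z)/8$ for all $Z$, which implies $|\hat w-w|\le w/4$.

In a phase, play each listed $Z$ a total of $\lceil c'N^4\ln(nT)/\hat w(Z)^2\rceil$ times, for a large constant $c'$. Except with probability $1/T$ overall, every average is within $\hat w(Z)/(160N^2)$ of its mean. By linear programming, find a new $\hat\theta\ge0$ fitting the averages to these tolerances. Its error on any cycle is at most $\hat w(Z)/20\le w(Z)/16$, so the invariant holds for $\alpha/2$.

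A phase has regret $\mathrm{poly}(n)\ln T/\alpha$. The list contains a $\hat\theta$-optimal cycle, so a complete phase lasts at least $\alpha^{-2}$ rounds. The total regret is therefore $\mathrm{poly}(n)\sqrt T\ln T$. ■

## 8 Conclusions and Open Problems

We have shown that, down to $1/2$, adaptive adversaries and high-probability guarantees do not change the regret exponent attainable in polynomial time. We have also determined the cost of a black-box conversion, up to a constant factor in the power of $n$. Our powers of $n$ are large, and the specialized algorithms [18, 23] are much better where they apply.

The lower bound uses a cost set that the player does not know. It remains open whether the factor $T^\epsilon$ can be removed when $W$ is given explicitly, for instance as the set of all normalized nonnegative costs. It is also open whether a similar reduction exists for regret relative to an approximation ratio.

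## A Probability Inequalities

Lemma 14 is in [7, Appendix A]. The facts about divergences used below are in [19, Chapter 2].

**Lemma 14 (Bernstein's inequality for martingales)** *If $T$ martingale differences are bounded by $b$ and each has conditional variance at most $v$, then with probability at least $1-2e^{-z}$ their sum has absolute value at most $\sqrt{2Tvz}+bz$.*

**Lemma 15** *Run an adaptive procedure, up to a bounded stopping time, with $\pm1$ feedback of conditional means either $\alpha_s$ or $\beta_s$, where $|\beta_s|\le1/2$. If $\sum_s(\alpha_s-\beta_s)^2\le z$ along every history, the two laws are within $\sqrt{2z/3}$ in total variation.*

**Proof:** The relative entropy of one observation is at most its $\chi^2$ divergence, $(\alpha_s-\beta_s)^2/(1-\beta_s^2)$. Apply the chain rule and Pinsker's inequality. ■

**Lemma 16** *If $w$ has independent coordinates with density $f(x)=\sin^2(\pi x/2)$ on $[0,2]$, the laws of $w$ and $w+s$ are within $\pi\|s\|_2/2$ in total variation.*

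**Proof:** The function $\sqrt f$ is Lipschitz on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence $\int(\sqrt{f(x-s_l)}-\sqrt{f(x)})^2dx\le\pi^2s_l^2/4$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. ■
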